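# Second Moments of Topological Features Identify Phylogenetic Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

Node features that minimize the Dirichlet energy are a standard input to neural models of phylogenetic trees. Zhang (2023) proved that the full set of interior node features determines the tree topology when the tip features are linearly independent. In this paper, we show that the second moment of this set already determines the topology, whereas the first moment does not. With one-hot tip features, the topology can be decoded from the second moment in time linear in the size of that matrix, under a noise level independent of the number of taxa. Moreover, the distance between two second moments equals the optimal matching distance between the two feature sets up to absolute constants. We also remove the independence assumption. Generic tip features of any dimension suffice, and we bound the best attainable separation in each dimension from both sides.

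## 1 Introduction

Learning-based approaches to phylogenetic inference need a numerical representation of tree topologies. Zhang (2023), building on harmonic label propagation (Zhu & Ghahramani, 2002), fixes a feature vector at each tip and assigns interior features by minimizing the Dirichlet energy. These features are also used in later autoregressive models of tree topologies (Xie & Zhang, 2023; Xie et al., 2025). Their theoretical support is an identifiability theorem (Zhang, 2023, Theorem 2): given the same linearly independent tip features, two bifurcating topologies with the same set of interior features are equal. To our knowledge, this remains the strongest identifiability result for these features.

That theorem, however, uses every interior feature, at infinite precision, in dimension at least the number of taxa $N$. A graph-level model sees the features only after pooling them. For general multisets, injective pooling by polynomial moments uses a degree that grows with the number of points (Zaheer et al., 2017). Sum pooling of a differentiable map is also never bi-Lipschitz for the matching distance on general multisets (Amir et al., 2023). Identifiability of the full feature set therefore says little about what survives a simple readout.

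In this paper, we show that neither obstacle arises for phylogenetic trees.

- Pooling in degree two identifies every rooted or unrooted bifurcating topology, with a uniform margin and an $O(N^2)$ decoder (Theorem 1). Degree two is the smallest possible.
- This pooling is bi-Lipschitz, with constants independent of $N$ and of the tree shapes (Theorem 2).
- Generic scalar tip features suffice for exact identifiability. An inverse polynomial margin is attainable in dimension $\lceil\alpha N\rceil$ for every fixed $\alpha>0$, and requires dimension $\Omega(N/\log N)$ (Theorem 3).

The main tool is a quadratic test that is zero on sibling subtrees and at least $1/18$ on other pairs.

## 2 Background

**Notation.** A topology $\tau=(V,E)$ has tips $V^b=\{1,\dots,N\}$, where $N\ge4$, and unlabeled interior nodes $V^o$. All interior nodes have degree three, except that the root of a rooted topology has degree two. Topologies being compared are either both rooted or both unrooted. We put $n_0=2$ in the rooted case and $n_0=3$ in the unrooted case. The neighbors of $u$ form the set $\mathcal N(u)$, and $p(a)$ is the neighbor of a tip $a$. For both vectors and matrices, $\|\cdot\|_1$ is the sum of the absolute values of all entries. The Frobenius norm is $\|\cdot\|_F$.

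**Interior node embedding.** Given its values at the tips, the minimizer of the Dirichlet energy $\sum_{uv\in E}\|f(u)-f(v)\|_2^2$ is the unique function that is *harmonic* at every interior node:
$$
\mathcal Lf(u):=\sum_{v\in\mathcal N(u)}\big(f(u)-f(v)\big)=0,\qquad u\in V^o .
$$
We write $x_u\in\mathbb R^N$ for the features of $\tau$ with one-hot tips, and $z_u$ for those of a second topology $\sigma$. At interior nodes these are strictly positive probability vectors (Zhang, 2023, Theorem 1). By linearity, if the tip features are the columns of $Y\in\mathbb R^{d\times N}$, then the feature of $u$ is $Yx_u$.

**Green's function.** Let $L$ be the matrix on $V^o$ by which $\mathcal L$ acts on functions that vanish at the tips. Put $G=L^{-1}$, extended by zero to the tips. The matrix $G$ is symmetric, and the maximum principle gives $0<G(s,t)\le G(s,s)$ for interior $s,t$. For interior $u$ we have $x_u[a]=G(u,p(a))$, since both sides solve $Lf=\delta_{p(a)}$.

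The following bound is essentially Theorem 1 of Xie et al. (2025). We include the proof to cover rooted trees.

**Lemma 1.** *All eigenvalues of $L$ and of $G$ lie in $[1/6,6]$.*

## 3 Proposed Method

In this section, we study the pooled representation
$$
M_\tau=\sum_{u\in V^o}x_ux_u^\top\in\mathbb R^{N\times N}.
$$
We first derive an algorithm that decodes it, then discuss its representation power, and finally turn to low-dimensional tip features. All proofs are in Appendix A.

### 3.1 Decoding the Second Moment

#### 3.1.1 Branches

Delete an edge $rs$ with $s$ interior, and let $S$ be the component containing $r$. In the rooted case, we require that $S$ not contain the root. We call $S$ a *branch*, with *top* $r$ and *base* $s$. Two disjoint branches with the same base are *siblings*.

Let $f_S$ be the function on $S\cup\{s\}$ that is $1$ at $s$, is $0$ at the tips of $S$, and is harmonic at the interior nodes of $S$. Uniqueness of harmonic extensions gives
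$$
g=f_S\cdot g(s)\ \text{ on } S,\quad\text{whenever $g$ vanishes on $S\cap V^b$ and is harmonic on $S\cap V^o$.}\tag{1}
$$
Put $c_S=f_S(r)$ and $\nu_S=\sum_{u\in S}f_S(u)^2$. Both are zero for a single tip. If $S$ consists of its top and two smaller branches $S',S''$, then (1) gives
$$
c_S=\frac1{3-c_{S'}-c_{S''}},\qquad \nu_S=c_S^2\,(1+\nu_{S'}+\nu_{S''}).
$$
The first recursion is the one in the two-pass algorithm of Zhang (2023). By induction, $0\le f_S\le c_S<1/2$ on $S$, and $\nu_S\le1/2$.

Define $h_S=(1-f_S)/(1-c_S)$ on $S$ and $h_S=0$ elsewhere. Let $\xi_S\in[0,2]^N$ be its vector of tip values, which equals $1/(1-c_S)$ on the tips of $S$. Finally, put
$$
\eta_S=\sum_{u\in S\cap V^o}h_S(u)^2,\qquad \lambda_S=\sum_{u\in S}h_S(u)f_S(u)\ \ge\ \sum_{u\in S}f_S(u).\tag{2}
$$
The inequality holds because $h_S\ge1$ on $S$. All of these quantities depend only on $S$ as a rooted tree with labeled tips. They do not depend on the rest of $\tau$.

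**Lemma 2.** *If $S$ has base $s$, then $x_u^\top\xi_S=h_S(u)+G(u,s)$ for all $u\in V$. If $S,T$ are equal or disjoint branches whose bases $s,t$ lie outside $S\cup T$, then*
$$
\xi_S^\top M_\tau\,\xi_T=\mathbf 1_{S=T}\,\eta_S+(\lambda_S+\lambda_T)\,G(s,t)+(G^2)(s,t).\tag{3}
$$

#### 3.1.2 A Quadratic Time Merging Algorithm

A *branch partition* is a family of $n\ge n_0$ disjoint branches that together contain all tips. The nodes outside these branches form the *core*. Contracting each branch to a tip gives a bifurcating topology on $n$ tips whose interior is the core.

If $n>n_0$, this contracted tree shows that each core node is the base of at most two members, and that some two members are siblings. Any two sibling members can be *merged* with their base into a single branch, which gives a partition with $n-1$ members. If $n=n_0$, the core is a single node, so the branches determine $\tau$.

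For two distinct members $S,T$ and an $N\times N$ matrix $M$, define
$$
\Phi_M(S,T)=(\xi_S-\xi_T)^\top M(\xi_S-\xi_T)-\eta_S-\eta_T .
$$
The entries of $\xi_S-\xi_T$ lie in $[-2,2]$, so
$$
|\Phi_M(S,T)-\Phi_{M'}(S,T)|\le4\sum_{a,b\in(S\cup T)\cap V^b}|M_{ab}-M'_{ab}|.\tag{4}
$$

**Lemma 3 (Sibling Test).** *Let $S,T$ be distinct members of a branch partition of $\tau$ with $n>n_0$. If they are siblings, then $\Phi_{M_\tau}(S,T)=0$. Otherwise $\Phi_{M_\tau}(S,T)\ge1/18$.*

This leads to the following decoder.

> **Algorithm 1.** Decoding a topology from its second moment
>
> 1. **Input:** an approximation $\widetilde M$ of $M_\tau$.
> 2. Start with the $N$ tips as branches.
> 3. While more than $n_0$ branches remain, find two with $\Phi_{\widetilde M}(S,T)<1/36$ and merge them under a new top.
> 4. Join the tops of the remaining branches to one new node and **return** the tree.

### 3.2 Tree Topology Representation Power

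To compare two topologies, we first remove their shared pendant structure. This is the subtree reduction of Allen & Steel (2001).

**Lemma 4.** *Distinct topologies $\tau,\sigma$ have a common branch partition with $n>n_0$ members, no two of which are siblings in both. If $S,T$ are members that are siblings in $\tau$, then $\xi=\xi_S-\xi_T$ satisfies*
$$
\xi^\top(M_\sigma-M_\tau)\,\xi\ge\frac1{18},\qquad\text{and}\qquad \sum_{a,b\in(S\cup T)\cap V^b}\big|(M_\sigma-M_\tau)_{ab}\big|\ge\frac1{72}.
$$

**Theorem 1 (Moment Identifiability).** *Let $\widehat x_u$ and $\widehat z_u$ be the interior node features of $\tau$ and $\sigma$ for the same linearly independent tip features.*

*(i) If $\sum_u\widehat x_u\widehat x_u^\top=\sum_u\widehat z_u\widehat z_u^\top$, then $\tau=\sigma$. The same conclusion holds if the difference of these matrices is merely semidefinite.*

*(ii) If $\tau\ne\sigma$, then $\|M_\tau-M_\sigma\|_1\ge1/72$. Whenever $\|\widetilde M-M_\tau\|_1<1/144$, Algorithm 1 returns $\tau$ in $O(N^2)$ arithmetic operations.*

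*(iii) For every $N\ge4$, there are distinct $\tau,\sigma$ with $\sum_u\widehat x_u=\sum_u\widehat z_u$.*

Part (i) contains Theorem 2 of Zhang (2023). To see this, take distinct interior nodes $u,v$ and a tip $a$ whose path to $v$ passes through $u$. The maximum principle on the component of $\tau-u$ containing $v$ gives $x_v[a]<x_u[a]$. The interior features are therefore distinct, so equal feature sets have equal second moments.

Our next theorem shows that the second moment also retains the distances between feature sets. Define the matching distance
$$
W(\tau,\sigma)=\min_\pi\sum_{u\in V^o}\|x_u-z_{\pi(u)}\|_1,
$$
where $\pi$ ranges over the bijections between the two sets of interior nodes.

**Theorem 2 (Bi-Lipschitz Pooling).** *There is an absolute constant $C$ such that, for all $N$ and all topologies $\tau,\sigma$,*
$$
\frac1C\,W(\tau,\sigma)\ \le\ \|M_\tau-M_\sigma\|_1\ \le\ 2\,W(\tau,\sigma).
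$$
*Moreover, the interior nodes of the two trees can be identified so that their edge sets differ in at most $C\|M_\tau-M_\sigma\|_1$ edges.*

The margin in Theorem 1 alone would give only $C=O(N)$. To obtain an absolute constant, we must detect all the differences between the two trees at once.

### 3.3 Low-dimensional Tip Features

We now allow arbitrary tip features $Y\in\mathbb R^{d\times N}$, for which the second moment is $YM_\tau Y^\top$. The best possible margin in dimension $d$ is
$$
\gamma(N,d)=\max_Y\ \min_{\tau\ne\sigma}\|Y(M_\tau-M_\sigma)Y^\top\|_F,
$$
where the columns of $Y$ range over the Euclidean unit ball.

**Theorem 3 (Dimension and Precision).** *Let $d\ge1$.*

*(i) For Lebesgue almost every $Y$, the map $\tau\mapsto YM_\tau Y^\top$ is injective.*

*(ii) For $N\ge32$,*
$$
\frac{(2N)^{-4N/d}}{784\,N^2d}\ \le\ \gamma(N,d)\ \le\ 48N\cdot3^{-N/(32d)}.
$$

*(iii) For $N\ge32$ and every $Y$ with columns in the unit ball, there are $\tau\neq\sigma$ and a bijection $\pi$ such that $\|Yx_u-Yz_{\pi(u)}\|_2\le24\cdot3^{-N/(32d)}$ for all interior $u$.*

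For $d=1$, part (i) says that a single number, the sum of the squared interior features, identifies the topology. Part (iii) shows that the loss of precision in low dimension is already present before pooling. No choice of tip features in the unit ball separates all the feature sets by $N^{-O(1)}$ unless $d=\Omega(N/\log N)$.

## 4 Conclusion

We showed that a bifurcating topology is determined by the second moment of its Dirichlet features, and that this pooling preserves the matching distance up to absolute constants. A quadratic node map followed by summation is therefore a complete readout, without any message passing. We have not optimized the constants. Two questions remain open: the factor $\log N$ between the exponents in Theorem 3(ii), and moment identifiability for multifurcating trees.

## References

B. L. Allen and M. Steel. Subtree transfer operations and their induced metrics on evolutionary trees. *Annals of Combinatorics*, 5:1–15, 2001.

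T. Amir, S. J. Gortler, I. Avni, R. Ravina, and N. Dym. Neural injective functions for multisets, measures and graphs via a finite witness theorem. *NeurIPS*, 2023.

S. Avdonin and P. Kurasov. Inverse problems for quantum trees. *Inverse Problems and Imaging*, 2:1–21, 2008.

P. Frankl and R. M. Wilson. Intersection theorems with geometric consequences. *Combinatorica*, 1:357–368, 1981.

H. Gernandt and J. Rohleder. A Calderón type inverse problem for tree graphs. arXiv:2002.03670, 2020.

J. L. van Hemmen and T. Ando. An inequality for trace ideals. *Communications in Mathematical Physics*, 76:143–148, 1980.

T. Xie, Y. Mao, and C. Zhang. ARTreeFormer: A faster attention-based autoregressive model for phylogenetic inference. arXiv:2507.18380, 2025.

T. Xie and C. Zhang. ARTree: A deep autoregressive model for phylogenetic inference. *NeurIPS*, 2023.

M. Zaheer, S. Kottur, S. Ravanbakhsh, B. Póczos, R. Salakhutdinov, and A. Smola. Deep sets. *NeurIPS*, 2017.

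C. Zhang. Learnable topological features for phylogenetic inference via graph neural networks. *ICLR*, 2023. arXiv:2302.08840.

X. Zhu and Z. Ghahramani. Learning from labeled and unlabeled data with label propagation. Technical report, Carnegie Mellon University, 2002.

## A Proofs for Lemmas and Theorems

### Proof for Lemma 1

Orient the tree away from its root, choosing any interior node as the root in the unrooted case. For a function $f$ on $V^o$,
$$
f^\top Lf=\sum_u\deg(u)f(u)^2-2\sum_{u\to v}f(u)f(v),
$$
where the second sum runs over the edges between interior nodes. Apply $2|f(u)f(v)|\le f(u)^2/\sqrt2+\sqrt2f(v)^2$ to each edge. A non-root node receives a total coefficient of at most $2\sqrt2$. A root of degree $k\in\{2,3\}$ receives at most $k/\sqrt2$. The spectrum of $L$ therefore lies in $[3-2\sqrt2,\,3+2\sqrt2]\subset[1/6,6]$, and the claim for $G=L^{-1}$ follows. ∎

### Proof for Lemma 2

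The formula $(1-f_S)/(1-c_S)$ takes the value $0$ at the base $s$, so $h_S$ is harmonic at all interior nodes of $S$. It equals $1$ at the top and vanishes outside $S$. Hence $\mathcal Lh_S=-\delta_s$ on $V^o$. It follows that $h_S+G(\cdot,s)$ is harmonic with tip values $\xi_S$, which proves the first claim.

Consequently,
$$
\xi_S^\top M_\tau\xi_T=\sum_{u\in V^o}\big(h_S(u)+G(u,s)\big)\big(h_T(u)+G(u,t)\big).
$$
Since $t\notin S$, equation (1) gives $G(u,t)=f_S(u)G(s,t)$ for $u\in S$. Thus $\sum_uh_S(u)G(u,t)=\lambda_SG(s,t)$. The other cross term is $\lambda_TG(s,t)$ in the same way. The two remaining terms are $\mathbf 1_{S=T}\eta_S$ and $(G^2)(s,t)$. ∎

### Proof for Lemma 3

The bases $s,t$ are core nodes, so (3) applies and gives
$$
\Phi_{M_\tau}(S,T)=2\lambda_S\big(G(s,s)-G(s,t)\big)+2\lambda_T\big(G(t,t)-G(s,t)\big)+\|G(\delta_s-\delta_t)\|_2^2 .
$$
All three terms vanish if $s=t$. If $s\ne t$, the first two are nonnegative, and the last is at least $2/36$ by Lemma 1. ∎

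### Proof for Lemma 4

Start from the partition into single tips. While more than $n_0$ members remain and two of them are siblings in both trees, merge those two. At every stage, each member is the same rooted labeled tree in $\tau$ and in $\sigma$. Reaching $n_0$ members would imply $\tau=\sigma$, so the process stops earlier.

If $S,T$ are siblings in $\tau$, they are now not siblings in $\sigma$. By Lemma 3,
$$
\xi^\top(M_\sigma-M_\tau)\xi=\Phi_{M_\sigma}(S,T)-\Phi_{M_\tau}(S,T)\ge1/18 .
$$
The second inequality follows from (4). ∎

### Proof for Theorem 1

(i) Suppose $\tau\ne\sigma$. Each tree has a sibling pair in the partition of Lemma 4. Applying that lemma in both directions shows that the quadratic form of $M_\sigma-M_\tau$ takes both signs. If $Y$ has linearly independent columns, then $Y^\top$ maps onto $\mathbb R^N$. So the form of $Y(M_\sigma-M_\tau)Y^\top$ also takes both signs.

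(ii) The margin follows from Lemma 4. If $\|\widetilde M-M_\tau\|_1<1/144$, then by (4) each test value changes by less than $1/36$. By Lemma 3 and induction, the algorithm always holds a branch partition of $\tau$, and the pairs that pass the test are exactly its sibling pairs. It therefore returns $\tau$.

For the running time, store the sum of the entries of $\widetilde M$ over the tips of $S\times T$ for each ordered pair of current branches. Also store $f_S,c_S,\eta_S$ for each branch, and a list of the pairs that pass the test. These pairs are disjoint. Each test takes $O(1)$ operations, so initialization takes $O(N^2)$. After a merge, updating the stored data and testing the new branch against the others takes $O(N)$ operations. There are fewer than $N$ merges.

(iii) Let $\tau$ contain the subtree $((1,2),(3,4))$, or be that tree when $N=4$. The automorphisms of its underlying unlabeled tree that fix all other tips act transitively on $\{1,2,3,4\}$. The first four coordinates of $\sum_ux_u$ are therefore equal. Exchanging the labels $2$ and $3$ gives a different topology with the same sum. Multiplying by $Y$ finishes the proof. ∎

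### Proof for Theorem 2

For any two vectors $x,z$,
$$
\|xx^\top-zz^\top\|_1\le(\|x\|_1+\|z\|_1)\,\|x-z\|_1.\tag{5}
$$
The features are probability vectors, so this gives the upper bound.

For the other claims, assume $\tau\ne\sigma$ and put $\varepsilon=\|M_\tau-M_\sigma\|_1\ge1/72$. All implied constants below are absolute. Take the partition $S_1,\dots,S_n$ of Lemma 4, and abbreviate $c_{S_i}$ to $c_i$, and similarly for the other branch quantities. Let $s_i$ and $t_i$ be the bases of $S_i$ in $\tau$ and $\sigma$.

**Step 1: matching the nodes.** The sibling pairs of $\tau$ are disjoint. By Lemma 4, each contributes at least $1/72$ to $\varepsilon$, on its own diagonal block. So there are at most $72\varepsilon$ of them, and the same holds for $\sigma$.

Call $i$ *regular* if, in both trees, $S_i$ has no sibling in the partition and its base is not the root. The second condition is void for unrooted trees. In a rooted tree, the root is the base of at most one member. Hence at most $288\varepsilon+2\le432\varepsilon$ indices are not regular.

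We identify the node sets of the two trees as follows.

- Identify the two copies of each $S_i$.
- For each regular $i$, identify $s_i$ with $t_i$. These nodes are distinct. Call their set $I$.
- Identify the remaining core nodes by an arbitrary bijection. Call their set $J$.

This is possible because the two cores have the same size, which is less than $n$. In particular,
$$
|J|\le432\,\varepsilon.\tag{6}
$$
In either tree, the base of a non-regular member lies in $J$. We will show that $\sum_u\|x_u-z_u\|_1=O(\varepsilon)$ under this identification.

**Step 2: reduction to the core.** For a core node $u$, define $g_u,g'_u\in\mathbb R^n$ by
$$
g_u[i]=G_\tau(u,s_i),\qquad g'_u[i]=G_\sigma(u,t_i).
$$
The sum $\sum_i(1-c_i)\xi_i$ is the all-ones vector. Lemma 2 therefore gives $\sum_i(1-c_i)\big(h_i(v)+G_\tau(v,s_i)\big)=1$, and so
$$
\sum_iG_\tau(v,s_i)\le2\qquad\text{for every } v\in V^o.\tag{7}
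$$
The same holds in $\sigma$. In particular, $\|g_u\|_1\le2$ and $\|g_u'\|_1\le2$.

Let $a$ be a tip of $S_i$, and let $u,v$ be core nodes. By (1),
$$
x_u[a]=f_i(p(a))\,g_u[i],\qquad z_v[a]=f_i(p(a))\,g'_v[i].
$$
The coefficient $f_i(p(a))$ is the same in both trees, and equals $1$ if $S_i=\{a\}$. By the first claim of Lemma 2, these coefficients sum to $1-c_i\in(1/2,1]$ over the tips of $S_i$. Hence
$$
\tfrac12\|g_u-g'_v\|_1\le\|x_u-z_v\|_1\le\|g_u-g'_v\|_1 .\tag{8}
$$

Next, split the sum defining $G_\tau^2$ into the core and the branches, and apply (1) on each branch. This gives
$$
\big((G_\tau^2)(s_i,s_j)\big)_{i,j}=\sum_{u\in I\cup J}w_u\,g_ug_u^\top,\qquad w_u=1+\sum_{i:\,s_i=u}\nu_i\in[1,2].
$$
The analogous formula holds for $\sigma$, with the same weights $w_u$ for $u\in I$. In each formula, a term with $u\in J$ has $\ell_1$ norm at most $8$.

Put $\Lambda=\operatorname{diag}(\lambda_i)$ and $D_{ij}=G_\tau(s_i,s_j)-G_\sigma(t_i,t_j)$. The vectors $\xi_i$ have disjoint supports and entries in $[0,2]$, so $\sum_{i,j}|\xi_i^\top(M_\tau-M_\sigma)\xi_j|\le4\varepsilon$. Subtracting (3) for the two trees yields
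$$
\Big\|\Lambda D+D\Lambda+\sum_{u\in I}w_u\big(g_ug_u^\top-g'_u{g'_u}^{\top}\big)\Big\|_1\le4\varepsilon+16|J|=O(\varepsilon).\tag{9}
$$

**Step 3: few neighborhoods differ.** Let $P$ and $Q$ be the principal submatrices of $G_\tau$ and $G_\sigma$ on $I$. If $I$ is empty, the matrix estimates in this step are vacuous. By Lemma 1, all eigenvalues of $P$ and $Q$ are at least $1/6$. By (7), their entries lie in $[0,2]$.

Put $Z=P-Q$ and $\Omega=\operatorname{diag}(w_u)_{u\in I}$. Restrict (9) to the regular indices, which we identify with $I$. Since $P\Omega P-Q\Omega Q=P\Omega Z+Z\Omega Q$, the matrix
$$
R=\Lambda_IZ+Z\Lambda_I+P\Omega Z+Z\Omega Q
$$
satisfies $\|R\|_1=O(\varepsilon)$.

Take the Frobenius inner product of $R$ with the symmetric matrix $\Omega Z\Omega$, whose entries have absolute value at most $8$. The first two terms of $R$ contribute
$$
\sum_{i,j}(\lambda_i+\lambda_j)\,w_iw_jZ_{ij}^2\ge0 .
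$$
If $b_j$ denotes column $j$ of $\Omega Z$, the third term contributes
$$
\sum_jw_j\,b_j^\top Pb_j\ge\tfrac16\|Z\|_F^2 .
$$
After transposition, the fourth term obeys the same bound with $Q$ in place of $P$. Thus $\frac13\|Z\|_F^2\le8\|R\|_1$, and
$$
\|P^{-1}-Q^{-1}\|_F^2=\|P^{-1}ZQ^{-1}\|_F^2\le6^4\,\|Z\|_F^2=O(\varepsilon).\tag{10}
$$

Let $F$ be the set of interior nodes whose neighborhoods in $\tau$ and $\sigma$ differ. At most $7|J|$ nodes belong to $J$ or are adjacent to $J$ in one of the trees. Let $u\in F$ be any other node. Within a branch, only the top of a non-regular member can belong to $F$, and such a top is adjacent to $J$. Hence $u=s_i\in I$ for some regular $i$.

In $\tau$, the neighbors of $u$ are the top of $S_i$ and two nodes $u_1,u_2\in I$. For each $v\in I$, the equation $LG_\tau(\cdot,v)=\delta_v$ at $u$ reads, by (1),
$$
(3-c_i)P(u,v)-P(u_1,v)-P(u_2,v)=\mathbf 1_{u=v}.
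$$
So row $u$ of $P^{-1}$ is $(3-c_i)\delta_u-\delta_{u_1}-\delta_{u_2}$. Row $u$ of $Q^{-1}$ has the same form, with a different pair of neighbors because $u\in F$. The node $u$ therefore contributes at least $1$ to the left side of (10). Together with (6), this gives
$$
|F|=O(\varepsilon).\tag{11}
$$
Every edge that belongs to exactly one of the two trees has an endpoint in $F$. There are at most $6|F|$ such edges, which proves the last claim of the theorem.

**Step 4: features on the core.** The function $x-z$ vanishes at the tips, and $\mathcal L_\tau(x-z)=-\mathcal L_\tau z$ on $V^o$. Outside $F$, we have $\mathcal L_\tau z=\mathcal L_\sigma z=0$. On $F$, we have $\|\mathcal L_\tau z\|_1\le6$, since this is a sum of at most three differences of probability vectors. Therefore
$$
\|x_u-z_u\|_1\le6\sum_{v\in F}G_\tau(u,v).
$$
Sum over $u\in I$ using (7), and over $u\in J$ using Lemma 1. By (6) and (11),
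$$
\sum_{u\in I\cup J}\|x_u-z_u\|_1\le12|F|+36\sqrt{|F|\,|J|}=O(\varepsilon).\tag{12}
$$

**Step 5: features on the branches.** By (5), (7), (8) and (12),
$$
\Big\|\sum_{u\in I}w_u\big(g_ug_u^\top-g'_u{g'_u}^{\top}\big)\Big\|_1\le16\sum_{u\in I}\|x_u-z_u\|_1=O(\varepsilon).
$$
Substituting this into (9) gives
$$
\sum_{i,j}(\lambda_i+\lambda_j)\,|D_{ij}|=O(\varepsilon).\tag{13}
$$
On $S_i$, the functions $x$ and $z$ solve the same linear system with the same tip values, and with base values $x_{s_i}$ and $z_{t_i}$ respectively. Hence $x_u-z_u=f_i(u)\,(x_{s_i}-z_{t_i})$ for $u\in S_i$. By (2) and (8),
$$
\sum_{u\in S_i}\|x_u-z_u\|_1\le\lambda_i\,\|g_{s_i}-g'_{t_i}\|_1=\lambda_i\sum_j|D_{ij}|.
$$
By (13), the sum of these bounds over $i$ is $O(\varepsilon)$. Adding (12) gives $W(\tau,\sigma)=O(\varepsilon)$. ∎

### Proof for Theorem 3

**Part (i).** For $\tau\ne\sigma$, the polynomial $y\mapsto y^\top(M_\sigma-M_\tau)y$ is nonzero by Lemma 4. It suffices that the first row of $Y$ avoid the zero sets of these finitely many polynomials. Their union has measure zero.

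**Lower bound in (ii).** Let $Y$ have independent standard normal entries, and fix $\tau\ne\sigma$. The vector $\xi$ of Lemma 4 satisfies $\|\xi\|_2^2\le4N$. So $v=\xi/\|\xi\|_2$ satisfies $\beta:=v^\top(M_\sigma-M_\tau)v\ge1/(72N)$.

Let $y$ be a row of $Y$, and condition on its component orthogonal to $v$. Then $y^\top(M_\sigma-M_\tau)y$ is a quadratic polynomial, with leading coefficient $\beta$, in the standard normal variable $v^\top y$. It has absolute value at most $t$ only within distance $\sqrt{t/\beta}$ of one of its two complex roots. Hence
$$
\Pr\big(|y^\top(M_\sigma-M_\tau)y|\le t\big)\le\frac{4\sqrt{72Nt}}{\sqrt{2\pi}}\le14\sqrt{Nt}.
$$
Choose $t=(2N)^{-4N/d}/(196N)$. By independence of the rows, all $d$ diagonal entries of $Y(M_\sigma-M_\tau)Y^\top$ lie in $[-t,t]$ with probability at most $(2N)^{-2N}$.

There are at most $(2N-3)!!\le(2N)^N$ topologies. A union bound over unordered pairs shows that, with probability at least $1/2$, every pair is separated by more than $t$. By Markov's inequality, $\|Y\|_F^2\le4Nd$ with probability at least $3/4$. Some $Y$ has both properties. Dividing it by $\sqrt{4Nd}$ gives $\gamma(N,d)\ge t/(4Nd)$, as claimed.

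**Part (iii).** We use the following theorem of Frankl & Wilson (1981): *if $q$ is a prime power, then a family of $(2q-1)$-subsets of an $m$-set, no two of which meet in exactly $q-1$ elements, has at most $\binom m{q-1}$ members.*

Let $q\ge2$ be the power of two with $N/32<q\le N/16$, and put $\delta=3\cdot3^{-N/(32d)}$. We must match the features to within $8\delta$. All features lie in the unit ball, so we may assume $\delta<1$. The unit ball can then be covered by at most $(3/\delta)^d<3^q$ balls of radius $\delta$.

For a set $A$ of tips, let $\mu_A$ be the mean of their features. Fix $8q$ tips. Since
$$
\binom{8q}{2q-1}\Big/\binom{8q}{q-1}=\prod_{i=q}^{2q-1}\frac{8q-i+1}{i}\ge3^q,
$$
more than $\binom{8q}{q-1}$ of their $(2q-1)$-subsets have means in the same ball. Two of these subsets meet in exactly $q-1$ elements. Removing the intersection leaves disjoint $q$-sets $A,A'$ with
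$$
\|\mu_A-\mu_{A'}\|_2\le2\delta\,(2q-1)/q\le4\delta .
$$
A disjoint group of $8q$ tips gives sets $B,B'$ with the same property.

Build a perfectly balanced branch on each of the four sets, and denote it by the same letter. Let $\tau$ contain the branch $((A,B),(A',B'))$. Obtain $\sigma$ by exchanging $B$ and $B'$. The two topologies differ, because $A$ and $B$ are siblings only in $\tau$.

Now translate the tip features in $A'$ by $\mu_A-\mu_{A'}$, and those in $B'$ by $\mu_B-\mu_{B'}$. Each node feature is a convex combination of tip features, so in either tree it moves by at most $4\delta$. It remains to show that the two trees have the same features after this translation.

Let $\bar x$ denote the translated features on $\tau$. The four branches share one coefficient $c=c_A$. By symmetry, the feature at the top of each is $(1-c)$ times the mean of its tip features plus $c$ times the feature at its base. Let $s$ be the base of $A$ and $B$, let $s'$ be the base of $A'$ and $B'$, and let $o$ be the common neighbor of $s$ and $s'$. Harmonicity at $s$ and $s'$ gives
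$$
(3-2c)\,\bar x_s=\bar x_o+(1-c)(\mu_A+\mu_B)=(3-2c)\,\bar x_{s'} .
$$
So $B$ and $B'$ have equal features at their bases, and hence also at their tops. Exchanging them while every node keeps its feature preserves all the harmonic equations. Thus $\bar x$ is also the translated embedding of $\sigma$. Undoing the translation leaves matched features at distance at most $8\delta$.

**Upper bound in (ii).** For $a,b$ in the unit ball, $\|aa^\top-bb^\top\|_F\le2\|a-b\|_2$. Summing this over the fewer than $N$ matched pairs in (iii) gives the bound. ∎

## B Related Works

The closest result outside phylogenetics is due to Gernandt & Rohleder (2020), who recover a weighted tree from its Dirichlet-to-Neumann matrix. For unit weights, that matrix is $\sum_{uv\in E}(x_u-x_v)(x_u-x_v)^\top$. It is a sum over edges, and its off-diagonal entries are $-G(p(a),p(b))$, from which the distances between tips can be computed. Our matrix $M_\tau$ is a sum over nodes, and its entries are $(G^2)(p(a),p(b))$, so their formula does not apply.

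Avdonin & Kurasov (2008) reconstruct metric trees by peeling leaves, using boundary data that depend on a spectral parameter. Algorithm 1 shares this bottom-up order, as does the induction of Zhang (2023), which finds the neighbor of a tip by maximizing over the individual node features. Those features are unavailable after pooling, and Lemma 3 takes the place of that step.

Step 3 in the proof of Theorem 2 is a weighted form of a familiar positivity argument for the Lipschitz continuity of the matrix square root (see van Hemmen & Ando, 1980).
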